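# Minimax Estimation of the Error Covariance Function in Nonparametric Regression – Beyond Smoothness and Short Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating an isotropic Gaussian error covariance function from one realization of a random design regression model with an unknown mean. The rate is exact up to constants. It covers bounded and polynomially growing numbers of observations per correlation range, short and long memory, and every smoothness of the mean. In dimension two or higher the covariance need not be assumed smooth, because positive definiteness alone gives a polynomial rate. The rate is attained by a positive definite least squares fit to products of residuals from two separated annular kernels. The procedure adapts to the size, smoothness and decay of the covariance. We also show that kernel smoothers of residual products can be polynomially suboptimal, and that positive definiteness alone does not suffice on the line or without isotropy.

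## 1 Introduction

Let $X_1,\ldots,X_n$ be independent locations with density $f$ on $\mathcal X=[0,1]^D$, and let the responses follow

$$
Y_i=\mu(X_i)+\varepsilon_i,\qquad \varepsilon_i=Z(X_i/\ell)+\tau\eta_i,\qquad \ell=n^{-\alpha/D},\quad 0<\alpha\le1. \tag{1}
$$

Here $Z$ is a centered, measurable Gaussian field with continuous isotropic covariance $C(u)=\mathrm E\,Z(u)Z(0)$, and the $\eta_i$ are standard normal. The field, the locations and the $\eta_i$ are mutually independent. None of $f,\mu,C,\tau$ is known. The scaling is that of Liu and Kong [1], under which about $n^{1-\alpha}$ observations fall within one correlation range. We ask how accurately $C$ can be estimated.

Nonparametric estimators of $C$ fall mainly into two groups. The first smooths products of observations against distance, as in Hall et al [2] and Hall and Patil [3]. Liu and Kong [1] extended this approach to an unknown mean, for which they selected a bandwidth with a kernel supported on an annulus. For a twice differentiable mean and an integrable, twice differentiable correlation, their pointwise error bound has at best the order $n^{-2\alpha/5}+n^{-4\alpha/(D+4)}$. They left a rigorous choice of smoothing for the covariance as an open problem.

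The second group fits a valid covariance directly, starting with Shapiro and Botha [4]; see also [5, 6]. Wang and Ghosh [7] proved consistency of a sieve likelihood estimator, and Berg and Song [8] did so for a related least squares method for Markov chains. Minimax results exist for neighboring problems, such as spectral densities on grids [9] and variances under independent errors [10, 11]. We know of no published minimax rate for $C$ in model (1).

Our main result is that the minimax integrated squared error has order

$$
R_n=n^{-\alpha}+n^{-(2-\alpha)\frac{D+2s}{D+2s+1}}+n^{-\frac{4\alpha\beta\gamma}{D(2\beta+\gamma)}}. \tag{2}
$$

Here $\beta$ is the smoothness of $\mu$, $\gamma$ is the decay exponent of $C$, and $s\ge0$ is the order of a bounded spectral moment of $C$. The value $s=0$, allowed whenever $D\ge2$, imposes no smoothness. Values $\gamma\le D$ allow nonintegrable correlations. A single estimator attains (2) without knowing $s$ or $\gamma$.

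Our second contribution is a set of impossibility results, which show why nonlinearity, isotropy and some knowledge of the mean are needed.

Section 2 gives the estimator and the main theorem. Section 3 states the impossibility results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Estimation of the Covariance Function

### 2.1 Method and theoretical properties

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the Lebesgue $L^q$ norm. Our loss is

$$
\|\widehat C-C\|_B^2=\int_{|u|\le1}\{\widehat C(u)-C(u)\}^2\,du,
$$

which measures the error over physical lags up to $\ell$.

Let $\Omega(t)$ be the average of $\cos(tv_1)$ over unit vectors $v\in\mathbb R^D$. By Schoenberg [12], the continuous isotropic covariances are the functions

$$
G(u)=\int_{[0,\infty)}\Omega(\omega|u|)\,F(d\omega)
$$

with $F$ a finite nonnegative measure. Let $\mathcal S(s,A)$ consist of those with $\int(1+\omega)^sF(d\omega)\le A$. In particular, $\mathcal S(0,A)$ contains every continuous isotropic covariance with variance at most $A$.

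Fix $\beta,\gamma,A,L>0$, $s\ge0$ and $0<f_0\le1\le f_1$.

**A1:** $f_0\le f\le f_1$ on $\mathcal X$, and $\tau^2\le A$.

**A2:** $C\in\mathcal S(s,A)$ and $|C(u)|\le A(1+|u|)^{-\gamma}$ for all $u$.

**A3:** $|\mu|\le L$. There are polynomials $P_x$ of degree less than $\beta$ and a finite function $H$ with $\int_{\mathcal X}H^2\le L^2$ such that
$$|\mu(y)-P_x(y)|\le H(x)|y-x|^\beta\qquad\text{for all }x,y\in\mathcal X.$$

A3 is a Hölder condition whose constant need only be square integrable, so it covers the usual Hölder balls. Denote by $\Theta=\Theta(\beta,\gamma,s)$ the set of $(f,\mu,C,\tau)$ satisfying A1 to A3.

Two ideas motivate the method. The first concerns the mean. We compute two residuals at each location, using annular kernels as in [1] but with separated supports. The expected product of two nearby residuals then differs from $C$ only through a product of two biases and through covariances at long distances. Using different nuisance fits in the two factors resembles the double cross-fitting of Newey and Robins [13]. Here subsamples are correlated, so the fits must be separated in space.

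The second concerns the covariance. Since $|\Omega(t)|$ decays like $t^{-(D-1)/2}$, a bound on the spectral mass limits how much a covariance can oscillate. This is also the source of the automatic differentiability noted in [12]. We therefore use a fit of Shapiro–Botha type and no smoothing over lags.

Take disjoint index sets $I_1,I_2,I_3$ of size $N=\lfloor n/3\rfloor$, and put $U_{ij}=(X_i-X_j)/\ell$. Fix a smooth radial function $0\le\psi\le1$ that equals 1 for $|u|\le1$ and 0 for $|u|\ge2$.

**Step 1:** For a bandwidth $r$, compute from $I_1$ the local polynomial estimators $\widehat\mu_r$ and $\widehat\mu_r'$ of degree $\lceil\beta\rceil-1$, with kernels $1\{1\le|v|\le2\}$ and $1\{4\le|v|\le5\}$ respectively. Set a fit to zero where its design matrix is singular. With $e_i=Y_i-\widehat\mu_r(X_i)$ and $e_i'=Y_i-\widehat\mu_r'(X_i)$, define

$$
Q_{k,r}(G)=\sum_{i\ne j\in I_k}\psi(U_{ij})^2\{e_ie_j'-G(U_{ij})\}^2,\qquad k=2,3.
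$$

**Step 2:** Let $\widehat C_{r,s',A'}$ minimize $Q_{2,r}$ over $\mathcal S(s',A')$, to within an additive error of 1.

**Step 3:** Let $\widetilde C_r$ minimize $Q_{3,r}$ among the fits with $s'=j/\log n$, $j=0,\ldots,\lfloor\log^2n\rfloor$, and $A'=1,\ldots,\lceil\log n\rceil$.

**Step 4:** Let $\mathcal R$ be the set of powers of $1/2$ in $[\ell,1/10]$. Let $\widehat r$ be the smallest $r\in\mathcal R$ such that

$$
\|\widetilde C_r-\widetilde C_{r'}\|_B\le\kappa\,(r')^{2\beta}\quad\text{for all }r'\in\mathcal R\text{ with }r'\ge r.
$$

The final estimator is $\widehat C=\widetilde C_{\widehat r}$.

Step 4 is Lepski's rule [14], with a known bias bound in the place usually held by a known variance. The output is always a valid covariance function, and its construction does not use $s,\gamma,A$ or $\tau$.

**Theorem 1.** *Suppose that $D\ge2$, or that $D=1$ and $s>0$. There is $\kappa_0$, depending only on $D,\beta,L,f_0,f_1$, such that for every fixed $\kappa\ge\kappa_0$ and all large $n$,*

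$$
cR_n\le\inf_{\check C}\sup_{\Theta}\mathrm E\|\check C-C\|_B^2\le\sup_\Theta\mathrm E\|\widehat C-C\|_B^2\le KR_n .
$$

*The infimum is over all estimators, and $c,K>0$ do not depend on $n$. The upper bound also holds for the single fit $\widehat C_{r_n,s,A}$ with $r_n=\ell^{\gamma/(2\beta+\gamma)}$.*

Each term of (2) has its own cause. The first reflects the $n^\alpha$ correlation ranges that fit in the domain. The second reflects the number of pairs at distance of order $\ell$, which is of order

$$M=n^2\ell^D=n^{2-\alpha}.$$

The third quantifies the familiar ambiguity between trend and correlated error [15].

**Corollary 1.** *Under the conditions of Theorem 1, the parametric rate $n^{-\alpha}$ is attainable if and only if*

$$
\alpha\le\frac{2(D+2s)}{2(D+2s)+1}\qquad\text{and}\qquad\frac1{2\beta}+\frac1\gamma\le\frac2D .
$$

This follows by comparing the exponents in (2). For planar data with a twice differentiable mean, the parametric rate thus needs no smoothness of $C$ when $\alpha\le4/5$ and $\gamma\ge4/3$. This range includes long memory.

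In the plane, the spherical, exponential and inverse quadratic models of [1] satisfy A2 with $\gamma=2$ and any $s<1$, for a suitable $A$. For these models, with $\beta=2$ and $\alpha<8/9$, our root mean integrated error is $O(n^{-\alpha/2})$, compared with the pointwise bound $n^{-2\alpha/5}$ of [1]. The term $n^{-4\alpha/(D+4)}$ of [1] is the square root of our third term at $\beta=2$ and $\gamma=D$. Ours is smaller for every $\gamma>D$.

### 2.2 Practical issues

Step 2 is convex in $F$. On a grid of frequencies it becomes a nonnegative least squares problem with one linear constraint. When $s'=0$, that constraint is just a bound on the variance.

The procedure uses $\ell$, which defines the window of lags in the loss. For $s=0$, A2 is preserved when the same field is expressed with a larger $\ell$, so $\ell$ need only be an upper bound on the correlation range. The constant $\kappa_0$ from the proof is conservative, and we have not calibrated it numerically.

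## 3 Limits of Covariance Estimation

Call an estimator *quadratic* if it has the form $\check C(u)=w_0(u)+Y^T\mathbf W(u)Y$, where $w_0$ and $\mathbf W$ may depend on the locations. This class contains every kernel smoother of products of linear residuals, including that of [1], provided its bandwidths do not depend on the responses.

**Theorem 2.** *Under the conditions of Theorem 1, for all large $n$ every quadratic estimator satisfies*

$$
\sup_\Theta\mathrm E\|\check C-C\|_B^2\ge c\,n^{-(2-\alpha)\frac{D+2s-1}{D+2s}} .
$$

For example, take $D=2$, $\alpha=1$, $s=0$, $\beta=2$ and $\gamma\ge1$. The minimax rate is $n^{-2/3}$, while no quadratic estimator improves on $n^{-1/2}$. This parallels the failure of linear methods over $\ell_1$ bodies studied by Donoho and Johnstone [16].

The next result shows that the restrictions in Theorem 1 cannot simply be removed.

**Theorem 3.**

*(a) If $D=1$ and $s=0$, the minimax risk is bounded below by a positive constant for all $n$. The same holds in every dimension if $\mathcal S(0,A)$ is replaced by all continuous stationary covariances with variance at most $A$.*

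*(b) Let $\beta_1<\beta_2$ and $\gamma_1>\gamma_2$. For large $n$, the minimax risk over $\Theta(\beta_1,\gamma_1,s)\cup\Theta(\beta_2,\gamma_2,s)$ is at least*
$$c\,n^{-\frac{4\alpha\beta_1\gamma_2}{D(2\beta_1+\gamma_2)}}.$$

The bound in (b) is polynomially larger than the third term of (2) for either class. Whenever it also dominates the first two terms, no estimator is rate optimal on both classes. Hence one can adapt to the error law when the class of means is given, but in general not to both at once.

Liu and Kong [1] singled out $D=1$, $\alpha=1$ as problematic. Theorems 1 and 3 show that, for every $\alpha$, uniform consistency on the line fails at $s=0$ and holds for each $s>0$.

## 4 Discussion

We have obtained the minimax rate for the error covariance in model (1), together with an adaptive positive definite estimator that attains it.

Several questions remain. Our proofs assume Gaussian errors and a window of lags comparable to $\ell$. The lower bound for the third term uses the square integrable Hölder constant in A3, and we do not claim it for the smaller class with constant $H$. Finally, when $1<\alpha<2$ there are still many close pairs, but the annuli may contain too few points to remove the mean. That regime may require a different construction.

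## Appendix

Throughout, $n$ is large and $f$ is extended by zero. The constants $c,K$ may depend on all fixed parameters, whereas $K_0$ depends only on $D,\beta,L,f_0,f_1$. The symbol $\Xi$ denotes a nonnegative random variable with $\mathrm E\,\Xi^4\le KR_n^2$. All of these may change from line to line. We use repeatedly that

$$
n\le M\le n^2,\qquad R_n\ge n^{c-1},\qquad r_n^{2\beta}=(\ell/r_n)^\gamma\le R_n^{1/2}. \tag{A.1}
$$

The standard Bessel expansion gives, with $c_D>0$ and $\vartheta=(D-1)\pi/4$,

$$
|\Omega(t)|\le K(1+t)^{-\frac{D-1}2},\qquad t^{\frac{D-1}2}\Omega(t)=c_D\cos(t-\vartheta)+O(1/t)\quad(t\to\infty). \tag{A.2}
$$

In Sections A.1 to A.3, all bounds are uniform over $\Theta$ and $r\in[r_n,1/10]$.

### A.1 Removing the mean

Put $t_n=(\log^2n/n)^{1/D}$. Partition $\mathcal X$ into equal cubes with diameter between $t_n/4$ and $t_n/2$. Let $\mathcal E$ be the event that each cube contains between half and twice its expected number of locations from $I_1$. Chernoff's bound gives $\mathrm P(\mathcal E^c)\le n^{-2}$. On $\mathcal E$, every ball centered in $\mathcal X$ with radius $t\in[t_n,1]$ contains between $nt^D/K_0$ and $K_0nt^D$ of these locations.

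Our estimators are bounded by $K\log n$, so $\mathcal E^c$ contributes $o(R_n)$ to the risk. Until the end of Section A.3, we condition on the locations in $I_1$ and assume that $\mathcal E$ holds.

**Lemma A.1.** *We have $\widehat\mu_r(x)=\sum_{k\in I_1}w_k(x)Y_k$. The weights reproduce polynomials of degree less than $\beta$, vanish unless $r\le|X_k-x|\le2r$, and satisfy*

$$
\sum_k|w_k(x)|\le K_0,\qquad\int_{\mathcal X}|w_k(x)|\,dx\le K_0/n .
$$

*The same holds for the weights $w_k'$ of $\widehat\mu_r'$, with the annulus $4r\le|X_k-x|\le5r$.*

*Proof.* Let $\mathcal A$ be the support of the kernel, $p$ the vector of monomials, and $v_k=(X_k-x)/r$. Put $\mathbf V_x=\sum_kp(v_k)p(v_k)^T1_{\mathcal A}(v_k)$.

Since $5r\le1/2$, the set $(\mathcal X-x)/r$ contains the part of $\mathcal A$ in some orthant. By compactness, for each unit vector $z$ this part contains a ball of radius $1/K_0$ on which $|z^Tp|\ge1/K_0$. As $r_n/t_n\to\infty$, counting locations in that ball gives $z^T\mathbf V_xz\ge nr^D/K_0$.

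Thus $w_k(x)=p(0)^T\mathbf V_x^{-1}p(v_k)1_{\mathcal A}(v_k)$ is bounded by $K_0/(nr^D)$ in absolute value. At most $K_0nr^D$ weights are nonzero, and the claims follow. ∎

Write $a(x)=\mu(x)+Z(x/\ell)-\widehat\mu_r(x)=b(x)+\zeta(x)$, where

$$
b(x)=\mu(x)-\sum_kw_k(x)\mu(X_k),\qquad\zeta(x)=Z(x/\ell)-\sum_kw_k(x)\varepsilon_k .
$$

Define $a',b',\zeta'$ likewise. Lemma A.1 and A3 give $|b(x)|\le K_0H(x)r^\beta$. Hence, for both fits and each fixed $q$,

$$
\|b\|_2\le K_0r^\beta,\qquad\sup_{x\in\mathcal X}\mathrm E|a(x)|^q\le K. \tag{A.3}
$$

For $|u|\le2$, set

$$
g(u)=\int f(y+\ell u)f(y)\,dy,\qquad\Pi(u)=\int(af)(y+\ell u)\,(a'f)(y)\,dy .
$$

Then $g_0\le g(u)\le f_1$, where $g_0=2^{-D}f_0^2$.

**Lemma A.2.** *For each $|u|\le2$, we have $|\Pi(u)-g(u)C(u)|\le K_0r^{2\beta}+\Xi$, with constants independent of $u$.*

*Proof.* Write $C_\ell(x)=C(x/\ell)$. Cover $\mathcal X$ by cubes of side $\ell$ and use A2 and $\mathcal E$. For every $x\in\mathcal X$, both $\int_{\mathcal X}C_\ell(x-y)^2dy$ and $n^{-1}\sum_{k\in I_1}C_\ell(x-X_k)^2$ are at most

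$$
K\Big(\ell^D+\frac{\log^2n}n\Big)\sum_{j\in\mathbb Z^D,\ |j|\le K/\ell}(1+|j|)^{-2\gamma}\le KR_n .
$$

Indeed, the sum is bounded if $\gamma>D/2$. Otherwise the whole expression is $O(\ell^{2\gamma}\log^3n)$, which is $o(\ell^{4\beta\gamma/(2\beta+\gamma)})$.

Let $\Gamma(x,y)=\mathrm E\,\zeta(x)\zeta'(y)$. Cauchy–Schwarz and Lemma A.1 bound $\Gamma(x,y)^2$ by $K$ times

$$
C_\ell(x-y)^2+\sum_k|w_k(x)|C_\ell(X_k-y)^2+\sum_l|w_l'(y)|C_\ell(x-X_l)^2+\sum_{k,l}|w_k(x)w_l'(y)|(\mathrm E\,\varepsilon_k\varepsilon_l)^2 .
$$

Integration over $\mathcal X^2$ gives $\iint\Gamma^2\le KR_n$, the nugget contributing $O(1/n)$. The same bound holds for the autocovariances of $\zeta$ and $\zeta'$.

Now expand $\Pi$ into four terms. The term in $bb'$ is at most $K_0r^{2\beta}$ in absolute value.

Each mixed term $\Delta$ is centered Gaussian. By (A.3) and Cauchy–Schwarz on $\mathcal X^2$, its variance is at most $Kr^{2\beta}R_n^{1/2}$. Therefore

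$$|\Delta|\le r^{2\beta}+\Delta^2/r^{2\beta}=r^{2\beta}+\Xi.$$

By Isserlis' formula, the term in $\zeta\zeta'$ has variance at most $KR_n$. After centering it belongs to the second Gaussian chaos, so its fourth central moment is at most $KR_n^2$.

It remains to find the mean of that term. Put $x=y+\ell u$, so that $|x-y|\le2\ell\le r/2$. If $w_k(x)\ne0$, then $|X_k-y|\ge r/2$. If $w_l'(y)\ne0$, then $|X_l-x|\ge r/2$. If both are nonzero, then $|X_k-X_l|\ge r/2$, and in particular $k\ne l$. Hence

$$
|\Gamma(x,y)-C(u)|\le K(\ell/r)^\gamma\le KR_n^{1/2}.
$$

The mean is therefore $g(u)C(u)+O(R_n^{1/2})$. ∎

### A.2 Sums over pairs

Fix $k\in\{2,3\}$. Let $\mathcal F$ be generated by $Z$ and the $O_i=(X_i,\eta_i)$ with $i\notin I_k$. Given $\mathcal F$, the $O_i$ with $i\in I_k$ are i.i.d., and $e_i=a(X_i)+\tau\eta_i$, $e_i'=a'(X_i)+\tau\eta_i$. For bounded $\phi$, define

$$
S_1(\phi)=\frac1{N(N-1)}\sum_{i\ne j\in I_k}h(O_i,O_j),\qquad h(O_i,O_j)=\ell^{-D}e_ie_j'\,(\psi\phi)(U_{ij}).
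$$

Define $S_0$ in the same way with $e_i=e_i'=1$.

Let $\mathrm E_1,\mathrm E_2$ integrate out the first and second argument of a kernel. Hoeffding's decomposition, conditional on $\mathcal F$, gives

$$
S_1(\phi)=\int\psi\phi\,(gC+V_1)+T_1(\phi),\qquad S_0(\phi)=\int\psi\phi\,(g+V_0)+T_0(\phi). \tag{A.4}
$$

Here $T_1(\phi)$ is the U-statistic with kernel $\bar h=(1-\mathrm E_1)(1-\mathrm E_2)h$, and

$$
V_1(u)=\Pi(u)-g(u)C(u)+\frac1N\sum_{i\in I_k}\big\{e_i'\,(af)(X_i+\ell u)+e_i\,(a'f)(X_i-\ell u)-2\Pi(u)\big\}.
$$

The quantities $T_0,V_0$ are obtained by replacing $e_i,e_i',a,a',C$ by 1 and $\Pi$ by $g$.

The summands above are conditionally independent and centered. By (A.3), their average has fourth moment $O(n^{-2})$. Lemma A.2 and integration over $|u|\le2$ give

$$
\|\psi V_1\|_2\le K_0r^{2\beta}+\Xi,\qquad\mathrm E\|\psi V_0\|_2^4\le Kn^{-2}. \tag{A.5}
$$

In the next two lemmas, $T$ is either $T_0$ or $T_1$.

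**Lemma A.3.** *For each $q\ge2$ there is an $\mathcal F$-measurable $B_q$, with $\mathrm EB_q^q\le K$, such that every bounded $\mathcal F$-measurable function $\phi$ satisfies*

$$
\{\mathrm E(|T(\phi)|^q\mid\mathcal F)\}^{1/q}\le B_q\big(M^{-1/2}\|\psi\phi\|_2+M^{-1+1/q}\|\psi\phi\|_q\big).
$$

*Proof.* Work conditionally on $\mathcal F$. We use the Rosenthal inequality for degenerate U-statistics ([17, Section 2], with decoupling [18, Theorem 3.1.1]). If $\mathrm E_1\bar h=\mathrm E_2\bar h=0$, it bounds $\mathrm E|\sum_{i\ne j}\bar h(O_i,O_j)|^q$ by a constant depending on $q$ times

$$
N^q(\mathrm E\bar h^2)^{q/2}+N^{1+q/2}\big\{\mathrm E_1(\mathrm E_2\bar h^2)^{q/2}+\mathrm E_2(\mathrm E_1\bar h^2)^{q/2}\big\}+N^2\mathrm E|\bar h|^q .
$$

Both $\mathrm E_1$ and $\mathrm E_2$ contract all these norms, so we may replace $\bar h$ by $h$.

For $x\in\mathcal X$ let $a_q(x)=\mathrm E_\eta|a(x)+\tau\eta|^q$, and define $a_q'$ likewise. For $T_0$, take both equal to 1. Put $\Upsilon=\|a_q\|_2\|a_q'\|_2$, whose expectation is bounded by (A.3).

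Write $\chi=\psi\phi$. A change of variables and Cauchy–Schwarz give

$$\mathrm E|h|^q\le K\Upsilon\ell^{D(1-q)}\|\chi\|_q^q.$$

Jensen's inequality for the density $\chi^2/\|\chi\|_2^2$ gives

$$
\mathrm E_1(\mathrm E_2h^2)^{q/2}\le K\ell^{-Dq/2}\|\chi\|_2^{q-2}\iint\chi(u)^2a_q(x)a_q'(x-\ell u)\,dx\,du\le K\Upsilon\ell^{-Dq/2}\|\chi\|_2^q .
$$

The same bound holds with the indices exchanged, and for $(\mathrm Eh^2)^{q/2}$ by Jensen's inequality. Divide by $\{N(N-1)\}^q$ and take $B_q=K\Upsilon^{1/q}$. ∎

Write $\langle\xi\rangle=1+|\xi|$ and $\|\phi\|_{(s)}=\int\langle\xi\rangle^s|\widehat\phi(\xi)|\,d\xi$, where $\widehat\phi$ is the Fourier transform. The next lemma is the main step.

**Lemma A.4.** *Let $D+2s>1$ and $\lambda=M^{-(D+2s)/(D+2s+1)}$. There is a random $\delta\ge0$ with $\mathrm E\delta^4\le K\lambda^2$ such that*

$$
|T(\phi)|\le\delta\|\phi\|_2+\delta^2\|\phi\|_{(s)}
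$$

*simultaneously for all continuous, compactly supported radial $\phi$ with $\|\phi\|_{(s)}<\infty$. The constant is uniform over compact sets of such $s\ge0$.*

*Proof.* The functional $T$ is integration against a finite signed measure. Put $w(\xi)=T(\Omega(|\xi|\,|\cdot|))$. Since $\phi$ is radial, Fourier inversion gives

$$
T(\phi)=(2\pi)^{-D}\int\widehat\phi(\xi)w(\xi)\,d\xi. \tag{A.6}
$$

Set

$$
\nu=s+\frac{D-1}2>0,\qquad m=M^{1/(D+2s+1)},\qquad\Lambda=n^{3/\nu}\ge m.
$$

Then $\lambda=m/M=m^{-(D+2s)}$ and $M^{-1/2}=\lambda m^\nu$. Choose a fixed $p$ such that $\min(p,p\nu)\ge D+2s+1$ and $m^{p/2}\ge\Lambda^D$. This is possible, locally uniformly in $s$, because $M\ge n$.

By (A.2), $\|\psi\,\Omega(|\xi|\,|\cdot|)\|_2\le K\langle\xi\rangle^{-(D-1)/2}$. Lemma A.3 with $q=2p$ therefore gives

$$
\{\mathrm E|w(\xi)|^{2p}\}^{1/(2p)}\le K\big(M^{-1/2}\langle\xi\rangle^{-(D-1)/2}+\lambda m^{-1/2}\big). \tag{A.7}
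$$

Define

$$
\mathcal D=\{|\xi|\le m\}\cup\{m<|\xi|\le\Lambda:\ |w(\xi)|>\lambda\langle\xi\rangle^s\},\qquad J^2=\int_{\mathcal D}w^2 .
$$

On the second part of $\mathcal D$ we have $w^2\le(\lambda\langle\xi\rangle^s)^{2-p}|w|^p$. Minkowski's inequality and (A.7) yield

$$
(\mathrm EJ^4)^{1/2}\le K\Big(\frac mM+\lambda^2m^{D-1}+\lambda^2m^{p\nu}\int_{|\xi|>m}|\xi|^{2s-p\nu}d\xi+\lambda^2\Lambda^Dm^{-p/2}\Big)\le K\lambda,
$$

where the third term is $O(\lambda^2m^{D+2s})=O(\lambda)$.

For $|\xi|>\Lambda$, (A.2) gives $|w(\xi)|\le K\langle\xi\rangle^sn^{-3}T^*$, where $T^*=\int|u|^{-(D-1)/2}|T|(du)$. The variable $T^*$ is at most the pair average of $(1+\mathrm E_1)(1+\mathrm E_2)h^*$, with

$$
h^*=\ell^{-D}|e_ie_j'|\,\psi(U_{ij})\,|U_{ij}|^{-(D-1)/2}.
$$

Because $|u|^{1-D}$ is locally integrable, $\mathrm E(h^*)^2\le K\ell^{-D}\le Kn$. Hence $\mathrm E(n^{-3}T^*)^2\le Kn^{-5}\le K\lambda^2$.

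In (A.6), apply Cauchy–Schwarz and Plancherel's identity on $\mathcal D$. Outside $\mathcal D$, use $|w(\xi)|\le K(\lambda+n^{-3}T^*)\langle\xi\rangle^s$. The claim follows with $\delta^2=K(J^2+\lambda+n^{-3}T^*)$. ∎

### A.3 Proof of the upper bounds in Theorem 1

Let $d(G)=\|\psi(G-C)\|_2$, which is at least $\|G-C\|_B$. Expanding the squares and using (A.4),

$$
\frac{Q_{k,r}(G)-Q_{k,r}(C)}{N(N-1)\ell^D}=\int\psi^2g\,(G-C)^2+\operatorname{Rem}(G), \tag{A.8}
$$

where

$$
\operatorname{Rem}(G)=\int\psi^2\{V_0(G^2-C^2)-2V_1(G-C)\}+T_0\big(\psi(G^2-C^2)\big)-2T_1\big(\psi(G-C)\big).
$$

*A single fit.* Take $k=2$. Multiplying covariances convolves their spectral measures on $\mathbb R^D$, and $\langle\xi+\xi'\rangle\le\langle\xi\rangle\langle\xi'\rangle$. Thus every $G\in\mathcal S(s,A)$ satisfies

$$\|\psi G\|_{(s)}\le A\|\psi\|_{(s)},\qquad\|\psi G^2\|_{(s)}\le A^2\|\psi\|_{(s)}.$$

Also $\|\psi(G^2-C^2)\|_2\le2A\,d(G)$. So Lemma A.4 controls both degenerate terms uniformly over $\mathcal S(s,A)$.

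Let $\delta$ be the larger of the two variables from that lemma, and put $d=d(\widehat C_{r,s,A})$. Since $Q_{2,r}(\widehat C_{r,s,A})\le Q_{2,r}(C)+1$, (A.8) gives

$$
g_0d^2\le\{2\|\psi V_1\|_2+K\|\psi V_0\|_2+K\delta\}\,d+K\delta^2+K/M .
$$

Solving for $d$ and using (A.5) and $\lambda\le R_n$, we obtain

$$
d(\widehat C_{r,s,A})\le K_0r^{2\beta}+\Xi. \tag{A.9}
$$

At $r=r_n$, this proves the last assertion of Theorem 1.

*Selection of $(s',A')$.* Take $k=3$. The $O(\log^3n)$ candidates are $\mathcal F$-measurable and bounded by $\lceil\log n\rceil$. One of them, $G_*$, has $s-1/\log n<s'\le s$ and $A'=\lceil A\rceil$. Its class contains $C$, and replacing $s$ by $s'$ changes $\lambda$ by a bounded factor. Hence $G_*$ satisfies (A.9).

Apply Lemma A.3 with $q=4$, noting that

$$M^{-3/4}\|\phi\|_4\le M^{-1/2}\|\phi\|_2+M^{-1}\|\phi\|_\infty.$$

For each candidate $G$ and each of $\phi=\psi(G-C)$ and $\phi=\psi(G^2-C^2)$, the ratio

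$$\frac{|T(\phi)|}{n^{-1/2}\|\phi\|_2+n^{-1}\|\phi\|_\infty}$$

has bounded fourth moment, with $0/0=0$. The maximum $\Upsilon'$ of these ratios thus has fourth moment $O(\log^3n)$. Put

$$
t=2\|\psi V_1\|_2+K(\log n)^2\big\{\|\psi V_0\|_2+(1+\Upsilon')n^{-1/2}\big\}.
$$

Then $|\operatorname{Rem}(G)|\le t\,d(G)+t^2$ for every candidate. By (A.1) and (A.5), $t\le K_0r^{2\beta}+\Xi$.

Since $Q_{3,r}(\widetilde C_r)\le Q_{3,r}(G_*)$, (A.8) gives

$$
g_0d(\widetilde C_r)^2\le f_1d(G_*)^2+t\{d(\widetilde C_r)+d(G_*)\}+2t^2 .
$$

It follows that $d(\widetilde C_r)\le K_0\{d(G_*)+t\}$, and so

$$
\|\widetilde C_r-C\|_B\le K_0r^{2\beta}+\Xi_r,\qquad\mathrm E\,\Xi_r^4\le KR_n^2. \tag{A.10}
$$

*Selection of $r$.* Take $\kappa_0=2(K_0+1)$, with $K_0$ from (A.10). Fix $r\in\mathcal R$ with $r\ge r_n$. Suppose that $\Xi_{r'}\le(r')^{2\beta}$ for every $r'\ge r$ in $\mathcal R$. Then $r$ passes the test in Step 4, so $\widehat r\le r$ and

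$$
\|\widehat C-C\|_B\le\|\widetilde C_{\widehat r}-\widetilde C_r\|_B+\|\widetilde C_r-C\|_B\le2\kappa r^{2\beta}.
$$

By Markov's inequality and a geometric sum, the supposition fails with probability at most $KR_n^2r^{-8\beta}$. Since $\mathcal R$ is geometric and $r_n^{2\beta}\le R_n^{1/2}$, we conclude that

$$
\mathrm P(\|\widehat C-C\|_B>x)\le KR_n^2\min(x,1)^{-4}\qquad\text{for all }x>0.
$$

The error never exceeds $K\log n$. Integrating this bound from $R_n^{1/2}$ gives

$$\mathrm E\|\widehat C-C\|_B^2\le KR_n+KR_n^2\log^2n\le KR_n.\qquad∎$$

### A.4 Proof of the lower bound in Theorem 1

Take $f$ uniform. Unless stated otherwise, take $\mu=0$ and $\tau^2=A/2$. Let $\epsilon>0$ be a small constant. We use the lemmas of Le Cam, Assouad and Fano in their Kullback–Leibler (KL) forms [19, Chapter 2].

Fix a smooth isotropic covariance $\varphi$ with $\varphi(0)=1$ that is positive for $|u|\le1$ and zero for $|u|\ge2$. A normalized self-convolution of a radial bump has these properties. Its transform $\widehat\varphi$ is nonnegative and rapidly decreasing.

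*The first term.* Compare $C_0=\epsilon\varphi$ with $C_1=\epsilon(\varphi+t\,\varphi*\varphi)$, where $t=\ell^{D/2}$. Both satisfy A2, and $\|C_1-C_0\|_B^2\ge ct^2$.

With $P=1/\ell+4$, both agree on $[-1/\ell,1/\ell]^D$ with their $P$-periodizations. The data can therefore be generated from periodic Gaussian fields. The real Fourier coefficients of these fields are independent, and the nondegenerate ones have variance ratios $1+t\widehat\varphi(2\pi j/P)$. By data processing, the KL divergence between the two laws of the data is at most

$$
t^2\sum_{j\in\mathbb Z^D}\widehat\varphi(2\pi j/P)^2\le Kt^2P^D\le K.
$$

Le Cam's lemma gives a risk of at least $ct^2=cn^{-\alpha}$.

*The second term.* For covariance matrices $\Sigma,\Sigma'\succeq\tau^2I$, the sum of the two Gaussian KL divergences is

$$
\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\}\le\frac{\|\Sigma-\Sigma'\|_F^2}{2\tau^4}. \tag{A.11}
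$$

The density of $U_{ij}$ is at most $\ell^D$. So, for two models with the same total variance, the covariance matrices given the locations satisfy

$$
\mathrm E\|\Sigma-\Sigma'\|_F^2\le M\|C-C'\|_2^2. \tag{A.12}
$$

For a large integer $m$ and $1\le j\le2m$, put $\omega_j=4\pi(2m+j)$ and $\varphi_j(u)=\varphi(u)\Omega(\omega_j|u|)$. Then $\varphi_j(0)=1$ and $\varphi_j\in\mathcal S(s,Km^s)$. Moreover, for all real $z_j$,

$$
\|\varphi_j\|_2^2\le Km^{1-D},\qquad\Big\|\sum_jz_j\varphi_j\Big\|_B^2\ge cm^{1-D}\sum_jz_j^2. \tag{A.13}
$$

The first bound follows from (A.2). For the second, use polar coordinates on $1/2\le|u|\le1$, where $\varphi\ge c$, and put $z_j'=z_j\omega_j^{-(D-1)/2}$. By (A.2),

$$
t^{\frac{D-1}2}\sum_jz_j\Omega(\omega_jt)=c_D\sum_jz_j'\cos(\omega_jt-\vartheta)+O(m^{-1/2}|z'|).
$$

The cosines are orthogonal on $[1/2,1]$, each with squared norm $1/4$. This proves (A.13) for large $m$.

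Take $m=\lceil M^{1/(D+2s+1)}\rceil$. For $\theta\in\{0,1\}^m$, define

$$
C_\theta=\epsilon m^{-1-s}\sum_{k=1}^m\varphi_{2k-\theta_k}.
$$

These functions satisfy A2 and share the same value at zero. By (A.11) to (A.13), neighboring vertices have KL divergence at most $KMm^{-(D+2s+1)}\le K$. Also, $\|C_\theta-C_{\theta'}\|_B^2$ is at least $cm^{-(D+2s+1)}$ times the Hamming distance between $\theta$ and $\theta'$.

Replacing an estimator by the nearest $C_\theta$ at most doubles its error. Assouad's lemma gives a maximal expected Hamming error of at least $cm$. The risk is therefore at least $cm^{-(D+2s)}$, which has the order of the second term of (2).

*The third term.* Put $r=r_n$. Let $\mathcal G$ be a centered Gaussian field with covariance $\varphi$, independent of everything else. It has smooth sample paths. Consider two ways of generating the data:

1. $\mu=0$ and $C=C_*$, where $C_*(u)=\epsilon^2r^{2\beta}\varphi(\ell u/r)$.
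2. $C=0$ and $\mu(x)=\epsilon r^\beta\mathcal G(x/r)$.

They give exactly the same law of the data. Since $r^{2\beta}=(\ell/r)^\gamma$, $\ell\le r$, and $C_*$ vanishes for $|u|\ge2r/\ell$, the function $C_*$ satisfies A2. Also $\|C_*\|_B\ge cr^{2\beta}$.

We check that the random mean satisfies A3 with probability at least $3/4$. Let $W_j$ be the largest absolute value, on $j+[0,1]^D$, of $\mathcal G$ and its derivatives up to order $\lceil\beta\rceil$. The $W_j$ are identically distributed, and they have all moments by Sobolev embedding. Put $W=\sup_{j\in\mathbb Z^D}(1+|j|)^{-\beta}W_j$. Bounding $W^q$ by the corresponding sum, with $q\beta>D$, shows that $W$ has all moments.

Let $\mathcal T_z$ be the Taylor polynomial of $\mathcal G$ at $z$ of degree $\lceil\beta\rceil-1$, and set

$$
H_0(z)=\sup_{v\ne0}|v|^{-\beta}\,|\mathcal G(z+v)-\mathcal T_z(z+v)|.
$$

Treating $|v|\le1$ and $|v|>1$ separately shows that $H_0$ is finite everywhere and that $H_0(0)\le KW$. The field $H_0$ is stationary.

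The mean in case 2 has local Hölder constant $H(x)=\epsilon H_0(x/r)$, so $\mathrm E\int_{\mathcal X}H^2\le K\epsilon^2$. Moreover, $\sup_{\mathcal X}|\mu|\le K\epsilon W$. Markov's inequality proves the claim for small $\epsilon$.

Now consider the event $\|\check C\|_B\le\|C_*\|_B/2$. If its probability is at least $1/2$, the risk in case 1 is at least $\|C_*\|_B^2/8$. Otherwise, its complement and A3 hold together with probability at least $1/4$ in case 2. Then some fixed admissible mean has risk at least $\|C_*\|_B^2/16$. In both cases the maximal risk is at least $cr_n^{4\beta}$, which is a constant times the third term of (2). ∎

### A.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $f$ uniform, $\mu=0$ and $m=\lceil M^{1/(D+2s)}\rceil$. Let model 0 have $C=0$ and $\tau^2=A$. For $1\le j\le2m$, let model $j$ have $C_j=\epsilon m^{-s}\varphi_j$ and $\tau^2=A-\epsilon m^{-s}$. All these models lie in $\Theta$ and have the same total variance. Write $\mathrm E^{(j)}$ for expectation in model $j$.

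Let $\chi_j$ be the orthonormal functions proportional to

$$|u|^{-(D-1)/2}\cos(\omega_j|u|-\vartheta)\,1\{1/2\le|u|\le1\}.$$

By (A.2) and (A.13), there is $t=cm^{-s-(D-1)/2}$ with $\int C_j\chi_j\ge t$ and $\|C_j\|_2\le Kt$.

Let $\rho$ be the maximal risk of a quadratic estimator, and suppose that $\rho\le t^2/16$. Write

$$q_j=\int\check C\chi_j=w_{0j}+Y^T\mathbf W_jY,$$

with $\mathbf W_j$ symmetric. The bias of $q_j$ is at most $t/4$ in both model 0 and model $j$. By Cauchy–Schwarz and (A.12),

$$
\frac t2\le\mathrm E^{(j)}q_j-\mathrm E^{(0)}q_j=\mathrm E\operatorname{tr}\{\mathbf W_j(\Sigma_j-\Sigma_0)\}\le Kt\,\big(M\,\mathrm E\|\mathbf W_j\|_F^2\big)^{1/2}.
$$

Thus $\mathrm E\|\mathbf W_j\|_F^2\ge c/M$. In model 0, the variance of $q_j$ given the locations is $2A^2\|\mathbf W_j\|_F^2$. Bessel's inequality now gives $\rho\ge\sum_j\mathrm E^{(0)}q_j^2\ge cm/M$.

In all cases, therefore, $\rho\ge c\min(t^2,m/M)$. Both entries have order $M^{-(D+2s-1)/(D+2s)}$. ∎

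*Proof of Theorem 3.* (a) Take $f$ uniform, $\mu=0$, $\tau^2=A/2$ and $C_j(u)=\epsilon\varphi(u)\cos(j\omega u_1)$ for $j\ge1$. These are admissible stationary covariances with a common value at zero, and they are isotropic when $D=1$.

By the Riemann–Lebesgue lemma, a large fixed $\omega$ gives $\|C_j-C_k\|_B\ge c$ for all $j\ne k$. By (A.11) and (A.12), all pairwise KL divergences are at most $KM$. Apply Fano's lemma to the first $m$ models and let $m\to\infty$ with $n$ fixed. The minimax risk is at least $c^2/4$.

(b) Use the construction for the third term in Section A.4 with $(\beta,\gamma)=(\beta_1,\gamma_2)$. Case 1 has $\mu=0$, so it lies in $\Theta(\beta_2,\gamma_2,s)$. Case 2 has $C=0$, so it lies in $\Theta(\beta_1,\gamma_1,s)$ with probability at least $3/4$. The same argument gives the stated bound over the union. ∎
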